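\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{Exact Interiority Conditions for the Cyclic
$\boldsymbol{r}$-sets-Douglas-Rachford Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

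\begin{abstract}
The cyclic $r$-sets-Douglas-Rachford algorithm is known to converge weakly to
a common point of $m$ closed convex sets when their intersection has an
interior point. We determine exactly which of the sets need to have a solution
in their interior. A single such set suffices if and only if $r=2$ or $m$ is
coprime to $r(r-1)$. Hence the algorithm solves every consistent problem once
a few copies of the whole space are appended to the list of sets. We also
characterize uniform linear convergence, and show that the algorithm solves all
consistent systems of $m$ linear equations and inequalities if and only if $r$
is odd and $m$ is coprime to $r(r-1)$. Under the original hypothesis we obtain
an explicit linear rate of optimal order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C_0,C_1,\ldots,C_{m-1}$ be nonempty, closed and convex subsets of a real
Hilbert space $\cH$. The convex feasibility problem (CFP) asks us to
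\begin{equation}\label{eq:cfp}
\text{find } x^*\in C:=\bigcap_{i=0}^{m-1}C_i ,
\end{equation}
and it is called consistent if $C\neq\emptyset$. For projection methods in
general see \cite{bb96,bc17}, and for the Douglas-Rachford (DR) algorithm see
the survey \cite{ls21}.

The $r$-sets-DR operator of Censor and Mansour \cite{cm16} reflects a point
successively in $r$ sets and averages the outcome with that point. Already for
three lines in the plane its fixed points can be of no use for the CFP
\cite[Example 2.1]{abt14}. Extending the case $r=2$ of Borwein and Tam
\cite{bt14}, Arag\'on Artacho, Censor and Gibali \cite{acg19} apply such
operators cyclically, each one beginning with the set at which its predecessor
ended. Their main result \cite[Theorem 3.7]{acg19} is weak convergence to a
solution under the hypothesis
\begin{equation}\label{eq:slater}
\inte C\neq\emptyset .
\end{equation}
At the end of their Section 3 they suggest that \eqref{eq:slater} is stronger
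than necessary, and point to the linear convergence results of Dao and Phan
\cite{dp18} for cyclic methods built from pairs of sets.

The closest later work is that of Barshad, Gibali and Reich \cite{bgr23}. They
allow more general orderings and obtain weak convergence for every consistent
problem, but they still use \eqref{eq:slater} to show that the limit is a
solution. For linear equations, which \eqref{eq:slater} excludes, Han, Su and
Xie \cite{hsx24} prove linear convergence in expectation after replacing the
cyclic order by random sampling.

Here we keep the cyclic algorithm and find how much of \eqref{eq:slater} it
needs. By convexity, \eqref{eq:slater} says that $C\cap\inte C_j\neq\emptyset$
for every $j$. Suppose that this is required only for $j$ in a set $J$, the
other $C_i$ being arbitrary. Our main result, Theorem \ref{thm:main}, is a
necessary and sufficient condition on $(m,r,J)$ for the algorithm to solve all
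such problems. In particular, if
\begin{equation}\label{eq:coprime}
\gcd\bigl(m,\,r(r-1)\bigr)=1,
\end{equation}
then any one index is enough. As the corresponding set may be $\cH$ itself,
the algorithm can be applied to every consistent CFP, with no constraint
qualification (Corollary \ref{cor:pad}).

The earlier proofs use \eqref{eq:slater} to show that no individual operator
has unwanted fixed points. In our setting the individual operators may have
many, and it is the overlap between them that rules out an unwanted
\emph{common} fixed point. The same argument gives an error bound, and with it
strong and linear convergence under the usual regularity conditions (Theorem
\ref{thm:reg}). We also find the pairs $(m,r)$ for which the algorithm solves
all consistent linear systems as they stand (Theorem \ref{thm:linear}), and we
give an explicit rate under \eqref{eq:slater} (Theorem \ref{thm:rate}).

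Section \ref{sec:prelim} collects the tools that we use. Section
\ref{sec:alg} recalls the algorithm and contains the convergence theorems.
Section \ref{sec:demo} shows by examples that the conclusions of Theorems
\ref{thm:main} and \ref{thm:rate} are sharp.

\section{Preliminaries}\label{sec:prelim}

We denote by $B(z,\rho)$ the closed ball with center $z$ and radius $\rho$.
For a nonempty, closed and convex $D\subseteq\cH$, let $d(\cdot,D)$ be the
distance to $D$, let $P_D$ be the metric projection, and let
$\cR_D:=2P_D-\Id$ be the reflection. The reflection is nonexpansive,
$\Fix\cR_D=D$, and
\begin{equation}\label{eq:proj}
\langle y-P_Dy,\,P_Dy-z\rangle\geq0\quad\text{for all }y\in\cH,\ z\in D .
\end{equation}

\begin{lemma}\label{lem:refl}
For $y\in\cH$ and $z\in D$,
\begin{equation}\label{eq:refl}
\|\cR_Dy-z\|^2=\|y-z\|^2-4\langle y-P_Dy,\,P_Dy-z\rangle .
\end{equation}
If $B(z,\rho)\subseteq D$, then
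\begin{equation}\label{eq:ball}
\|\cR_Dy-z\|^2\leq\|y-z\|^2-2\rho\|\cR_Dy-y\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $u:=y-P_Dy$. Then $\cR_Dy=y-2u$, and expanding the square gives
\eqref{eq:refl}. If $u\neq0$, then \eqref{eq:proj} at the point
$z+\rho u/\|u\|$ gives $\langle u,P_Dy-z\rangle\geq\rho\|u\|$, whence
\eqref{eq:ball}.
\end{proof}

An operator is \emph{firmly nonexpansive} if it has the form
$S=\frac12(\Id+V)$ with $V$ nonexpansive; then $\Id-S$ is nonexpansive too. A
sequence $\{x^k\}$ is \emph{Fej\'er-monotone} with respect to $D$ if
$\|x^k-z\|$ is nonincreasing for each $z\in D$. The following facts are
standard, see \cite[Chapters 4 and 5]{bc17} and \cite[Section 2]{bb96}.

\begin{lemma}\label{lem:facts}
(i) If $S$ is firmly nonexpansive and $z\in\Fix S$, then
$\|Sx-z\|^2+\|Sx-x\|^2\leq\|x-z\|^2$ for all $x$.

(ii) If $S_1,\ldots,S_m$ are firmly nonexpansive and have a common fixed
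point, then for every $x$ the sequence $\{(S_m\cdots S_1)^nx\}$ converges
weakly to a common fixed point.

(iii) If $\{x^k\}$ is Fej\'er-monotone with respect to $D$, then $d(x^k,D)$ is
nonincreasing. If it tends to $0$, then $\{x^k\}$ converges strongly to some
$x^*\in D$, and $\|x^k-x^*\|\leq2d(x^k,D)$.
\end{lemma}

\begin{definition}[\cite{bb96}]
Let $C\neq\emptyset$ and put $\Delta(x):=\max_id(x,C_i)$. The family $\{C_i\}$
is \emph{boundedly regular} if $\Delta(z^k)\to0$ implies $d(z^k,C)\to0$ for
every bounded sequence $\{z^k\}$. It is \emph{boundedly linearly regular} if
for every bounded $X\subseteq\cH$ there is $\mu>0$ such that
$d(x,C)\leq\mu\Delta(x)$ on $X$.
\end{definition}

\section{The cyclic $r$-sets-Douglas-Rachford algorithm and its convergence}
\label{sec:alg}

Throughout, $2\leq r\leq m$. We extend the family periodically by
$C_{i+m}=C_i$ for $i\in\Z$, and write $\cR_i:=\cR_{C_i}$. For integers
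$a\leq b$ let
\[
\cV_{a,b}:=\cR_{b-1}\cdots\cR_{a+1}\cR_a,\qquad \cV_{a,a}:=\Id .
\]

\begin{algorithm}[{\cite[Algorithm 3.2]{acg19}}, without its stopping test]
\label{alg}
Choose $x^0\in\cH$ and, for $k\geq1$, compute
\[
x^k=S_kx^{k-1},\quad\text{where}\quad
S_k:=\tfrac12(\Id+\cV_{a,a+r})\ \text{ with }\ a=(k-1)(r-1).
\]
\end{algorithm}

Put $Q:=S_m\cdots S_1$. Since $S_{k+m}=S_k$, we have $x^{nm}=Q^nx^0$. Our
results therefore cover the iteration of $Q$, for which
\cite[Theorem 3.7]{acg19} is stated.

\begin{definition}
Let $g:=\gcd(m,r-1)$. For $a\in g\Z$ we call $W_a:=\{a,\ldots,a+r-1\}$ a
\emph{window} and $\{a+1,\ldots,a+g\}$ a \emph{block}. An \emph{index set} is
a set $J\subseteq\Z$ with $J+m=J$; we identify it with its set of residues
modulo $m$.
\end{definition}

The blocks partition $\Z$, and a window consists of its first index followed
by $(r-1)/g$ whole blocks. Modulo $m$, the numbers $(k-1)(r-1)$ with
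$1\leq k\leq m$ are exactly the multiples of $g$. Hence
\[
F:=\bigcap_{k=1}^m\Fix S_k=\{x\mid \cV_{a,a+r}x=x\text{ for all }a\in g\Z\}
\supseteq C .
\]
The weak convergence in the next lemma is known
\cite[Theorem 3.2(i)]{bgr23}.

\begin{lemma}\label{lem:weak}
Let $C\neq\emptyset$. Every sequence generated by Algorithm \ref{alg} is
Fej\'er-monotone with respect to $C$, satisfies
$\sum_k\|x^k-x^{k-1}\|^2<\infty$, and converges weakly to a point of $F$. The
limit solves \eqref{eq:cfp} for every $x^0$ if and only if $F=C$.
\end{lemma}

\begin{proof}
The first two claims follow from Lemma \ref{lem:facts}(i). By Lemma
\ref{lem:facts}(ii), $\{x^{nm}\}$ converges weakly to a point of $F$. So does
the whole sequence, because $x^k-x^{k-1}\to0$. Finally, the sequence is
constant if $x^0\in F$.
\end{proof}

We work with a slightly weaker requirement than $C\cap\inte C_j\neq\emptyset$.

\begin{definition}
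Let $C\neq\emptyset$. The set $C_j$ is \emph{slack} if there is no $u\neq0$
such that $\langle u,y-z\rangle\leq0$ for all $y\in C_j$ and all $z\in C$.
\end{definition}

Thus no supporting hyperplane of a slack set contains $C$. Clearly $C_j$ is
slack if $C\cap\inte C_j\neq\emptyset$.

\begin{lemma}\label{lem:slack}
Let $C\neq\emptyset$, $x\in F$ and $a\in g\Z$. If $j\in W_a$ and $C_j$ is
slack, then $\cV_{a,j}x\in C_j$.
\end{lemma}

\begin{proof}
Put $y_i:=\cV_{a,i}x$, $p_i:=P_{C_i}y_i$ and $u_i:=y_i-p_i$, and let $z\in C$.
Since $y_{a+r}=y_a$, summing \eqref{eq:refl} gives
$\sum_{i\in W_a}\langle u_i,p_i-z\rangle=0$. By \eqref{eq:proj} every term is
nonnegative, so every term vanishes. For $y\in C_j$ we obtain
$\langle u_j,y-z\rangle=\langle u_j,y-p_j\rangle\leq0$. As $z\in C$ was
arbitrary, $u_j=0$.
\end{proof}

The next definition describes which sets have to be slack.

\begin{definition}\label{def:adm}
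An index set $J$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] every block contains at most one index outside $J$, and
\item[(A2)] there is no index set $E$, disjoint from $J$, that meets every
window in the same number $K\geq2$ of indices.
\end{itemize}
\end{definition}

\begin{example}
The set $J=\Z$, which corresponds to \eqref{eq:slater}, is always admissible.
The empty set never is, as $E=\Z$ shows. For $m=6$ and $r=3$ the windows are
$\{0,1,2\}$, $\{2,3,4\}$, $\{4,5,0\}$ and the blocks are $\{1,2\}$, $\{3,4\}$,
$\{5,0\}$. Here $J=\{1,4,5\}$ is admissible, while $J=\{1,3,5\}$ violates (A2)
with $E=\{0,2,4\}$.
\end{example}

The core of the argument is a combinatorial lemma. The reader may think of
$a\to b$ as saying that the reflections numbered $a,\ldots,b-1$, with those in
$J$ left out, return a given point to itself.

\begin{lemma}\label{lem:comb}
Let $J$ be admissible, and let $\to$ be a relation on the pairs of integers
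$a\leq b$ such that
\begin{itemize}
\item[(P1)] $a\to a$ always holds, and $a\to b$ is equivalent to $a+m\to b+m$;
\item[(P2)] if $a\leq b\leq b'$ and $a\to b$, then $a\to b'$ is equivalent to
$b\to b'$;
\item[(P3)] $a\to a+r$ for all $a\in g\Z$;
\item[(P4)] if $j\in J$ and $a\leq j$, then $a\to j$ is equivalent to
$a\to j+1$.
\end{itemize}
Then $a\to b$ for all $a\leq b$.
\end{lemma}

\begin{proof}
\emph{Step 1: for every $b$ there is $a<b$ with $a\to b$.}
If $b-1\in J$, then $b-1\to b$ by (P1) and (P4). Otherwise let $e$ be the last
index of the block containing $b-1$, and put $a:=e-r+1$. Then $a\in g\Z$ and
$a\leq e-g<b$, and $a\to e+1$ by (P3). By (A1) all indices $j$ with
$b\leq j\leq e$ belong to $J$. Hence $a\to b$ by (P4).

\emph{Step 2: $\to$ is the restriction of an equivalence relation.}
Let $\nu(a)$ be the least $b>a$ with $a\to b$, whenever there is one. Given
$b$, take the largest $a<b$ with $a\to b$. Then $a<\nu(a)\leq b$, and
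$\nu(a)\to b$ by (P2), so $\nu(a)=b$ by the maximality of $a$. Thus $\nu$ maps
its domain onto $\Z$. By (P1) it commutes with translation by $m$, so it
induces a map from a subset of $\Z/m\Z$ onto $\Z/m\Z$. Such a map is
everywhere defined and bijective. It follows that $\nu$ is a bijection of
$\Z$.

By (P2) and induction on $b-a$, we have $a\to b$ exactly when $b=\nu^n(a)$ for
some $n\geq0$. Write $a\sim b$ if $a$ and $b$ lie in the same orbit of $\nu$.
This is an equivalence relation and, since $\nu(a)>a$, it agrees with $\to$ on
the pairs $a\leq b$.

\emph{Step 3: there is only one equivalence class.}
The index set $E:=\{i\mid i\not\sim i+1\}$ is disjoint from $J$ by (P1) and
(P4). Observe that
\begin{equation}\label{eq:notone}
a<b,\ a\sim b\quad\Longrightarrow\quad|E\cap\{a,\ldots,b-1\}|\neq1 .
\end{equation}
Indeed, if $i$ were the only element, then $i\sim a\sim b\sim i+1$.

Let $a\in g\Z$. The window $W_{a+g}$ arises from $W_a$ by removing
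$a,\ldots,a+g-1$ and adding the block $\{a+r,\ldots,a+r+g-1\}$. By (A1) this
block contains at most one element of $E$. If no removed index is in $E$, then
\[
a+r\sim a\sim a+g\sim a+g+r,
\]
so by \eqref{eq:notone} the block contains no element of $E$. In either case
$|E\cap W_{a+g}|\leq|E\cap W_a|$. Being periodic in $a$, the number
$|E\cap W_a|$ is therefore a constant $K$. Now \eqref{eq:notone} and (P3)
exclude $K=1$, and (A2) excludes $K\geq2$. The windows cover $\Z$, so
$E=\emptyset$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $2\leq r\leq m$ and let $J$ be an index set. The following are equivalent.
\begin{itemize}
\item[(i)] $J$ is admissible.
\item[(ii)] For every consistent CFP in a real Hilbert space such that $C_j$
is slack for all $j\in J$, every sequence generated by Algorithm \ref{alg}
converges weakly to a solution.
\item[(iii)] For every CFP given by polyhedral cones in a Euclidean space
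$\cH$ such that $C_j=\cH$ for all $j\in J$, every sequence generated by
Algorithm \ref{alg} converges to a solution.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $\hV_{a,b}$ be the product $\cV_{a,b}$ with each
factor $\cR_j$, $j\in J$, replaced by $\Id$. Fix $x\in F$ and let $a\to b$
mean that $\hV_{a,b}x=x$. Properties (P1) and (P4) are immediate, and (P2)
follows from $\hV_{a,b'}=\hV_{b,b'}\hV_{a,b}$. Lemma \ref{lem:slack} and
induction on $i$ give
\begin{equation}\label{eq:same}
\cV_{a,i}x=\hV_{a,i}x\quad\text{for }a\in g\Z,\ a\leq i\leq a+r,
\end{equation}
which yields (P3). By Lemma \ref{lem:comb}, $\hV_{a,b}x=x$ for all $a\leq b$.
For $i\notin J$ this gives $\cR_ix=\hV_{i,i+1}x=x$, that is, $x\in C_i$. For
$j\in J$ choose a window $W_a$ containing $j$. Then $x=\cV_{a,j}x\in C_j$ by
\eqref{eq:same} and Lemma \ref{lem:slack}. Hence $F=C$, and Lemma
\ref{lem:weak} applies.

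The implication (ii)$\Rightarrow$(iii) is clear. For (iii)$\Rightarrow$(i) we
assume that $J$ is not admissible and construct cones with $F\neq C$. All sets
not mentioned in a construction are equal to $\cH$.

Suppose that (A1) fails, so that some block contains indices $i<j$ outside
$J$. They are distinct modulo $m$, since $g<m$. Take $\cH=\R$,
$C_i=(-\infty,0]$ and $C_j=[0,\infty)$. Then $\cR_i(1)=-1$ and $\cR_j(-1)=1$,
so the product of the reflections over any block fixes $1$. The first index
$a$ of a window is a multiple of $g$ and $i$ is not, so $\cR_a(1)=1$ as well.
Hence $1\in F$, whereas $C=\{0\}$.

Suppose that (A2) fails, with $E$ and $K$ as stated there. If $K=2$, take
$\cH=\R$ and $C_i=\{0\}$ for $i\in E$; then $F=\R$ and $C=\{0\}$. Let
$K\geq3$. List $E$ in increasing order as $(i_p)_{p\in\Z}$, so that
$i_{p+n}=i_p+m$, where $n$ is the number of residues in $E$. Since $r\leq m$,
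we have $n\geq K\geq3$. Consider the finite set
\[
\Omega:=\{o\}\cup\{(p,t)\mid p\in\Z/n\Z,\ 1\leq t\leq K-2\},
\]
and let $(p,K-1)$ be another name for the point $(p+K-1,1)$. For $q\in\Z/n\Z$
let $\pi_q$ be the product of the transpositions
\[
o\leftrightarrow(q,1)\qquad\text{and}\qquad
(q-t,t)\leftrightarrow(q-t,t+1),\quad 1\leq t\leq K-2 .
\]
These transpositions are disjoint. Indeed, apart from $o$ they involve the
three distinct points $(q-1,1)$, $(q,1)$, $(q+1,1)$ and, for each
$2\leq t\leq K-2$, the two points $(q-t,t)$ and $(q-t+1,t)$, each exactly
once. So the permutation matrix of $\pi_q$ is an orthogonal involution of
$\cH:=\R^\Omega$, and is the reflection in its fixed subspace. Let $C_{i_q}$
be that subspace.

Every window meets $E$ in $K$ consecutive elements $i_p,\ldots,i_{p+K-1}$. The
permutations $\pi_p,\ldots,\pi_{p+K-1}$, applied in this order, act as
\[
o\mapsto(p,1)\mapsto(p,2)\mapsto\cdots\mapsto(p,K-1)=(p+K-1,1)\mapsto o .
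\]
Hence the coordinate vector $e_o$ belongs to $F$. It does not belong to $C$,
because $\pi_q(o)\neq o$.
\end{proof}

\begin{remark}
As in \cite{acg19}, we ask that the limit itself be a solution. For $r=2$ and
any consistent CFP, the projections of the limit onto the sets $C_i$ are
solutions \cite{bt14}. This fails for every pair $3\leq r\leq m$. In the last
construction with $E=\Z$ and $K=r$, the $\pi_q$ generate a transitive group, so
$C$ consists of the constant vectors. But $P_{C_i}e_o$ has exactly two nonzero
coordinates, and $|\Omega|\geq4$.
\end{remark}

\begin{corollary}\label{cor:one}
(i) Let $\gcd(m,r-1)=1$ and $h:=\gcd(m,r)$. Then $J$ is admissible if and only
if it meets every residue class modulo $h$, or $h=r$ and it misses exactly one
class.

(ii) A single residue modulo $m$ forms an admissible set if and only if $r=2$
or \eqref{eq:coprime} holds. In these cases Algorithm \ref{alg} converges
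weakly to a solution as soon as $C\cap\inte C_j\neq\emptyset$ for one $j$.
\end{corollary}

\begin{proof}
(i) Here $g=1$, so (A1) is automatic. An index set $E$ meets all windows in
the same number of indices if and only if $E+r=E$, that is, if and only if $E$
is a union of residue classes modulo $h$. Each class contributes $r/h$ indices
to each window. So (A2) says that $sr/h\leq1$, where $s$ is the number of
classes that $J$ misses.

(ii) If $g\geq2$, then (A1) requires $J$ to meet each of the $m/g\geq2$ blocks
of a period, which a single residue does not. If $g=1$, then $s=h-1$, and
$(h-1)r/h\leq1$ holds exactly when $h=1$ or $h=r=2$.
\end{proof}

For instance, in the case $m=5$, $r=3$ of \cite[Example 3.3]{acg19}, four of
the five sets may have empty interior. Since $\cH$ is always slack, the
interiority hypothesis can also be removed altogether.

\begin{corollary}\label{cor:pad}
Let $r\geq2$ and let $C_0,\ldots,C_{n-1}$ be any closed convex sets with a
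common point. Choose $m>n$ with $m\geq r$ and \eqref{eq:coprime}, and put
$C_i:=\cH$ for $n\leq i<m$. Then every sequence generated by Algorithm
\ref{alg} converges weakly to a point of $\bigcap_{i=0}^{n-1}C_i$.
\end{corollary}

The added sets require no computation, and their number can be bounded
independently of $n$. At most $r(r-1)$ are needed, since one may take
$m\equiv1$ modulo $r(r-1)$. For $r=3$ at most four are needed.

A second application of Lemma \ref{lem:comb} makes Theorem \ref{thm:main}
quantitative. The point is the estimate \eqref{eq:decrease}; the passage from
such an estimate to strong and linear convergence follows \cite{bb96,bnp15}.

\begin{theorem}\label{thm:reg}
Let $J$ be admissible and $C\cap\inte C_j\neq\emptyset$ for all $j\in J$. For
every bounded $X\subseteq\cH$ there is $\gamma>0$ such that
\begin{equation}\label{eq:decrease}
\|Qx-z\|^2\leq\|x-z\|^2-\gamma\Delta(x)^2\quad\text{for all }x\in X,\ z\in C .
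\end{equation}
Moreover, the following hold for Algorithm \ref{alg}.
\begin{itemize}
\item[(i)] If $\{C_i\}$ is boundedly regular, then $\{x^k\}$ converges
strongly to a solution $x^*$, and $\|x^k-x^*\|\leq2d(x^k,C)$.
\item[(ii)] The family $\{C_i\}$ is boundedly linearly regular if and only if
for every bounded $X$ there are $M>0$ and $\theta\in(0,1)$ such that
$d(x^k,C)\leq M\theta^kd(x^0,C)$ for all $x^0\in X$ and $k\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
Recall that $J\neq\emptyset$. Averaging points of the sets $C\cap\inte C_j$,
we find $c\in C$ and $\rho>0$ with $B(c,\rho)\subseteq C_j$ for all $j\in J$.
We may assume that $X=B(c,\tau)$, a set which every $\cR_i$ and every $S_k$
maps into itself. Put
\[
\eta(x):=\max_{a\in g\Z}\|\cV_{a,a+r}x-x\|=2\max_{1\leq k\leq m}\|S_kx-x\| .
\]
We write $f=O(\eta)$ if $\|f(x)\|$ is at most a constant multiple of $\eta(x)$
on $X$.

Let $a\in g\Z$, $x\in X$ and $y_i:=\cV_{a,i}x$. By Lemma \ref{lem:refl},
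\begin{equation}\label{eq:Jsteps}
2\rho\sum_{j\in J\cap W_a}\|y_{j+1}-y_j\|
\leq\|x-c\|^2-\|y_{a+r}-c\|^2\leq2\tau\eta(x).
\end{equation}
When $i$ increases by one, $\|y_i-\hV_{a,i}x\|$ does not grow if $i\notin J$,
and grows by at most $\|y_{i+1}-y_i\|$ if $i\in J$. Therefore
\begin{equation}\label{eq:close}
\|y_i-\hV_{a,i}x\|\leq(\tau/\rho)\,\eta(x)\quad\text{for }a\leq i\leq a+r .
\end{equation}

Now let $a\to b$ mean that $\hV_{a,b}x-x=O(\eta)$. Again (P1) and (P4) are
immediate. Property (P3) follows from \eqref{eq:close}, and (P2) from
\[
\|\hV_{a,b'}x-\hV_{b,b'}x\|\leq\|\hV_{a,b}x-x\| .
\]
By Lemma \ref{lem:comb}, $\hV_{a,b}x-x=O(\eta)$ for all $a\leq b$. In
particular $d(x,C_i)=O(\eta)$ for $i\notin J$. For $j\in J\cap W_a$ we use
\eqref{eq:Jsteps} and \eqref{eq:close} to get
\[
d(x,C_j)\leq\|x-y_j\|+\tfrac12\|y_{j+1}-y_j\|=O(\eta).
\]
Thus $\Delta=O(\eta)$.

Start the algorithm at $x^0=x$. Since $\Id-S_k$ is nonexpansive, for
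$1\leq k\leq m$,
\[
\|S_kx-x\|\leq\|x^k-x^{k-1}\|+\|x^{k-1}-x\|\leq\sum_{l=1}^m\|x^l-x^{l-1}\| .
\]
The Cauchy-Schwarz inequality and Lemma \ref{lem:facts}(i) now give
\[
\eta(x)^2\leq4m\bigl(\|x-z\|^2-\|Qx-z\|^2\bigr)\quad\text{for }z\in C,
\]
and \eqref{eq:decrease} follows.

(i) By \eqref{eq:decrease}, $\sum_n\Delta(x^{nm})^2<\infty$. Bounded
regularity gives $d(x^{nm},C)\to0$, and Lemma \ref{lem:facts}(iii) applies.

(ii) Suppose that $d(\cdot,C)\leq\mu\Delta$ on $X=B(c,\tau)$, where we may take
$\mu^2>\gamma$. With $z=P_Cx$ in \eqref{eq:decrease} we get
$d(Qx,C)^2\leq(1-\gamma/\mu^2)d(x,C)^2$ on $X$. As $d(x^k,C)$ is
nonincreasing, the asserted estimate follows. Conversely, assume that estimate
and fix $k\geq1$ with $M\theta^k\leq\frac12$. Then
$d(x^0,C)\leq2\|x^k-x^0\|$ for $x^0\in X$. Nonexpansive operators satisfy
$\|UU'x-x\|\leq\|Ux-x\|+\|U'x-x\|$. Repeated use of this inequality gives first
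$\|S_lx-x\|\leq r\Delta(x)$ and then $\|x^k-x^0\|\leq kr\Delta(x^0)$. So we
may take $\mu=2kr$.
\end{proof}

\begin{remark}
Appending copies of $\cH$ changes neither $C$ nor $\Delta$. In finite
dimensions, sets whose relative interiors have a common point are boundedly
linearly regular \cite{bbl99}. For such sets the iteration of Corollary
\ref{cor:pad} therefore converges linearly, whatever the value of $r$.
\end{remark}

For linear constraints one can ask for convergence with neither slack nor
added sets. The answer involves the parity of $r$. A different parity
condition, for the single product of all reflections of a linear system,
appears in the work of Shao \cite{shao21}.

\begin{theorem}\label{thm:linear}
Let $2\leq r\leq m$. If $r$ is odd and \eqref{eq:coprime} holds, then for
every consistent CFP in which each $C_i$ is a closed hyperplane or a closed
half-space, Algorithm \ref{alg} converges strongly to a solution from every
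starting point. For every other pair $(m,r)$ this fails for some system of $m$
homogeneous linear equations in $\R^2$.
\end{theorem}

\begin{proof}
Let $r$ be odd and assume \eqref{eq:coprime}. After a translation, $0\in C$.
The differences $x^k-x^0$ lie in the finite-dimensional span $N$ of the
normals, so by Lemma \ref{lem:weak} it suffices to show that $F=C$.

Let $x\in F$. Since $g=1$, we have $\cV_{i,i+r}x=x$ for all $i\in\Z$. With
$U_i:=\cV_{i+1,i+r}$ this gives
\begin{equation}\label{eq:two}
U_i\cR_ix=x\qquad\text{and}\qquad\cR_{i+r}U_ix=x .
\end{equation}
If $x\in C_i$, then $U_ix=x$, and so $x\in C_{i+r}$. As $\gcd(m,r)=1$, the
point $x$ lies in all of the sets or in none. Suppose that it lies in none.
The reflection in a half-space maps $\cH$ into that half-space, so the second
equation in \eqref{eq:two} shows that no set is a half-space. Hence each
$\cR_i$ is a linear orthogonal involution, and $w_i:=x-\cR_ix$ is a nonzero
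normal of the hyperplane $C_i$. By \eqref{eq:two},
\[
U_iw_i=\cR_{i+r}x-x=-w_{i+r}.
\]
Since $U_i$ is orthogonal, it follows that $U_i\cR_iU_i^{-1}=\cR_{i+r}$, that
is, $\cV_{i,i+r}=\cV_{i+1,i+r+1}$. So all the operators $\cV_{i,i+r}$ equal
one operator $G$, and $Gw_i=-U_iw_i=w_{i+r}$ for all $i$. Consequently $G^m$
is the identity on $N$. Each $\cR_i$ maps $N$ onto itself with determinant
$-1$, so $(-1)^{rm}=1$. But $r$ is odd, and $m$ is odd by \eqref{eq:coprime}.
This contradiction shows that $x\in C$.

For the second claim it suffices to find a nonempty index set $E$ that meets
every window in an even number of indices. Indeed, let $C_i$ be the vertical
axis of $\R^2$ for $i\in E$ and the horizontal axis otherwise. On the
horizontal axis $\cR_i$ acts as $-\Id$ for $i\in E$ and as $\Id$ otherwise, so
$(1,0)\in F\setminus C$. If $r$ is even, take $E=\Z$. If $h=\gcd(m,r)>1$, take
two residue classes modulo $h$. If $g\geq3$, take two nonzero residue classes
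modulo $g$. If $g=2$, every window contains $(r+1)/2$ even and $(r-1)/2$ odd
indices, and we take the parity class for which this number is even.
\end{proof}

Finally we return to \eqref{eq:slater}. Put
$\ell:=\lceil(m-1)/(r-1)\rceil$ and call $\ell$ consecutive iterations a
\emph{sweep}. A sweep uses every set and costs $r\ell<3m$ projections. Strong
convergence under \eqref{eq:slater} already follows from a classical property
of Fej\'er-monotone sequences \cite[Theorem 2.16]{bb96}. The next theorem adds
a rate per sweep that does not depend on $m$, $r$ or the dimension. Bounds of
this order are familiar from the relaxation method for linear inequalities
\cite{goffin80}.

\begin{theorem}\label{thm:rate}
Let $B(c,\rho)\subseteq C$ and $x^0\in B(c,\tau)$, where $\rho,\tau>0$. Put
$\kappa:=\tau/\rho$ and $n:=\lceil8\kappa^2\rceil$. Then Algorithm \ref{alg}
converges strongly to a point $x^*\in C$, and
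\[
\|x^k-x^*\|\leq2^{\,1-\lfloor k/(n\ell)\rfloor}\,d(x^0,C)
\quad\text{for all }k\geq0 .
\]
\end{theorem}

\begin{proof}
All iterates lie in $B(c,\tau)$. On this ball we have the estimate
\begin{equation}\label{eq:gpr}
d(x,C)\leq\kappa\Delta(x),
\end{equation}
which goes back to \cite{gpr67}. To see it, let $\varepsilon:=\Delta(x)>0$.
For each $i$ the point $x':=(\rho x+\varepsilon c)/(\rho+\varepsilon)$ is a
convex combination of $P_{C_i}x$ and of
$c+(\rho/\varepsilon)(x-P_{C_i}x)\in B(c,\rho)$. So $x'\in C$, and
$\|x-x'\|\leq\kappa\varepsilon$.

Let $L_k$ be the length of the polygonal path traced by the $r$ successive
reflections in iteration $k$, starting from $x^{k-1}$. The midpoint of each
edge lies in the corresponding set, and $\|x^k-x^{k-1}\|\leq L_k$. Since a
sweep uses every set, \eqref{eq:gpr} gives
\begin{equation}\label{eq:sweep}
L_{k+1}+\cdots+L_{k+\ell}\geq\Delta(x^k)\geq d(x^k,C)/\kappa .
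\end{equation}
On the other hand, \eqref{eq:ball} and the convexity of $\|\cdot\|^2$ give
\begin{equation}\label{eq:length}
\|x^k-z\|^2\leq\|x^{k-1}-z\|^2-\rho'L_k
\quad\text{whenever }B(z,\rho')\subseteq C .
\end{equation}

Fix $k$ with $\delta:=d(x^k,C)>0$. Put $p:=P_Cx^k$ and
$z:=p+(\delta/\tau)(c-p)$. Since $\delta\leq\tau$, convexity gives
$B(z,\delta/\kappa)\subseteq C$. Since $\|c-p\|\leq\tau$, we have
$\|x^k-z\|\leq2\delta$. Sum \eqref{eq:length} for this $z$ over the next $n$
sweeps, and use \eqref{eq:sweep} and the monotonicity of the distance to $C$.
The result is
\[
4\delta^2\geq\frac{\delta}{\kappa}\cdot\frac{n\,d(x^{k+n\ell},C)}{\kappa}.
\]
Hence $d(x^{k+n\ell},C)\leq\frac12d(x^k,C)$, which is also true if
$\delta=0$. Lemma \ref{lem:facts}(iii) completes the proof.
\end{proof}

\section{Demonstrations of sharpness}\label{sec:demo}

Let $r\geq2$ and $m\geq2r$, and let all sets other than $C_0$ and $C_r$ be
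equal to $\cH$. A window then contains at most one index congruent to $0$ or
$r$. So the remaining indices form an admissible set, and each $S_k$ is one of
$\Id$, $P_{C_0}$, $P_{C_r}$. Up to repeated terms, Algorithm \ref{alg}
generates the alternating projections onto $C_0$ and $C_r$.

\begin{example}[Weak convergence only]
Hundal \cite{hundal04} constructed intersecting closed convex sets
$C_0,C_r\subseteq\ell_2$ and a point $x^0$ such that
$\{(P_{C_r}P_{C_0})^nx^0\}$ does not converge in norm. Hence for no $r$ can
weak convergence in Theorem \ref{thm:main} be replaced by strong convergence.
\end{example}

\begin{example}[The order $\kappa^2$]
Let $0<\alpha<\pi/4$ and $\cH=\R^2$, and take
\[
C_0=\{\xi\mid\xi_1\cos\alpha+\xi_2\sin\alpha\leq0\},\qquad
C_r=\{\xi\mid-\xi_1\cos\alpha+\xi_2\sin\alpha\leq0\}.
\]
Put $v_\pm:=(\pm\sin\alpha,\cos\alpha)$ and $x^0:=v_-$. Theorem
\ref{thm:rate} applies with $c=(0,-1)$, $\rho=\sin\alpha$ and $\tau=2$, so that
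$\cos2\alpha=1-8/\kappa^2$. We have $v_-\in C_0$, $v_+\in C_r$, and
\[
P_{C_r}v_-=(\cos2\alpha)v_+,\qquad P_{C_0}v_+=(\cos2\alpha)v_- .
\]
Both vectors $v_\pm$ lie in the polar cone of $C$, so $d(x^k,C)=\|x^k\|$. Since
$\ell(r-1)<2m$, at most $4n$ iterations in the first $n$ sweeps move the
point. Therefore
\[
d(x^{n\ell},C)\geq(1-8/\kappa^2)^{4n}\geq1-32n/\kappa^2,
\qquad d(x^0,C)=1 .
\]
Halving the distance takes at least $\kappa^2/64$ sweeps. Thus, for every $r$,
the number of sweeps in Theorem \ref{thm:rate} is optimal up to an absolute
constant.
\end{example}

\end{document}
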